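# The Exact Price of Unknown Fatigue in Demand Response

Claude

*Autonomous unpublished manuscript*

Abstract—**An aggregator signals $K$ of its $N$ consumers in each round, and the response of each consumer declines with use in an unknown way. For $K=1$ this is a rotting bandit problem, in which index policies attain the optimal savings asymptotically. We show that this is impossible whenever $2\le K<N$, and we determine exactly, for every $N$ and $K$, the fraction of the optimal savings that can be guaranteed. For large $K$ it is $1-(q/(1+q))^2$, where $q=\sqrt{1-K/N}$. A learning algorithm attains the exact fraction from noisy observations, without knowing the horizon. Up to a correction that matters only for small $K$, it rests each consumer in inverse proportion to her current response.**

## I. Introduction

Consumers who are asked repeatedly to curtail load become less responsive. Kalathil and Rajagopal [1] modeled this as a bandit problem in which the $n$-th selection of consumer $i$ yields $f_i(n)\mu_i$ on average. They analyzed learning when one consumer is selected per round and the fatigue curve is known to be $f_i(n)=1/n$. The case $K>1$ was left for future work.

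A demand response event involves many consumers, and an aggregator that does not know their means is unlikely to know how they tire. We show that these two features together change the problem. A consumer can be signaled only once per round. If she is left idle early and later proves more durable than the others, the missed rounds cannot be made up. The aggregator must therefore hedge against fatigue that it has not yet observed.

We find the exact cost of this uncertainty. Let $M=N-K$, and for $2\le K<N$ define

$$\varepsilon_{N,K}=\frac{M}{K^2}\max_{m\in\{1,\dots,K-1\}}\frac{m(K-m)}{M+m}. \tag{1}$$

Our algorithm collects a fraction $1-\varepsilon_{N,K}$ of the optimal savings at all horizons, up to a sublinear term and with high probability (Theorem 2). Conversely, every policy, randomized or not, has a noise-free instance on which its long-run efficiency is almost surely at most $1-\varepsilon_{N,K}$ (Theorem 1). For example, when two thirds of a large population is signaled, the optimal guarantee is $86.6\%$, while greedy selection can fall to $75\%$. The loss is caused by the unknown curves. When they are known, as in [1], we obtain square-root regret for every $K$ (Proposition 2).

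*Related work:* The closest results concern rested rotting bandits with $K=1$. Heidari, Kearns and Roth [2] showed that greedy selection has regret $O(N)$ without noise. Levine, Crammer and Mannor [3] obtained regret $\tilde O(N^{1/3}T^{2/3})$ with noise. Seznec et al. [4], [5] improved this to $\tilde O(\sqrt{NT})$, the rate for stationary bandits. Our confidence index is a monotone version of the one in [5]. We know of no earlier guarantee for unknown curves with $K\ge2$.

Genalti et al. [6] proved that rotting bandits can be unlearnable when pulling one arm degrades others. Our arms do not interact. Multiple plays have been studied for ergodic rested arms [7] and for rewards that recover with rest [8]. Li, Hu and Li [9] select many consumers for demand response and examine fatigue numerically.

With rewards in $\{0,1\}$, our problem is a form of nonclairvoyant scheduling. Our lower bound uses the device, familiar from [10], of fixing job lengths only when they must be revealed. Allocation in inverse proportion to cost goes back to the Harmonic algorithm of Raghavan and Snir [11] for caching and server problems. We round fractional schedules by a theorem of Kuszmaul [12].

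## II. Preliminaries and Problem Formulation

An instance consists of nonincreasing functions $r_i:\{1,2,\dots\}\to[0,1]$, $1\le i\le N$. In the notation of [1], $r_i(n)=f_i(n)\mu_i$. The $n$-th selection of consumer $i$ returns an observation in $[0,1]$ with mean $r_i(n)$, independently over $i$ and $n$. The instance is *noise-free* if every observation equals its mean.

In round $t$ the aggregator chooses $a_t\in\{0,1\}^N$ with $\sum_i a_{i,t}=K$. Let $n_{i,t}=\sum_{s\le t}a_{i,s}$. The savings after $T$ rounds are

$$J_T=\sum_{i=1}^N\sum_{n=1}^{n_{i,T}}r_i(n).$$

Let $J_T^*$ be their maximum over all schedules. The *long-run efficiency* of a policy is $\liminf_{T\to\infty}J_T/J_T^*$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

Our algorithms first choose a fractional allocation $u_t$ in

$$\mathcal U=\Big\{u\in[0,1]^N:\sum_i u_i=K\Big\}.$$

It is rounded as follows. Each consumer has a credit, initially zero. In round $t$, add $u_{i,t}$ to the credit of each consumer $i$ and select the $K$ consumers with the largest credits. Then reduce each selected credit by one, truncating at zero.

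Kuszmaul [12, Theorem 4.1] proved that under this procedure no credit ever exceeds $B=C\log N$, where $C$ is an absolute constant. This holds for every sequence in $\mathcal U$, including adaptively chosen ones. The deficit $d_{i,t}=\sum_{s\le t}(u_{i,s}-a_{i,s})$ is at most the credit, and the deficits sum to zero. Hence

$$d_{i,t}\le B,\qquad \sum_i|d_{i,t}|\le 2NB. \tag{2}$$

## III. Scheduling with Known Fatigue

### A. Complete Information

**Proposition 1.** *An integer vector $(n_i)$ is the vector of counts of a $T$-round schedule if and only if $0\le n_i\le T$ for all $i$ and $\sum_i n_i=KT$. Hence $J_T^*$ is the sum of the $KT$ largest numbers $r_i(n)$ with $n\le T$.*

*Proof.* Necessity is clear. For sufficiency, use McNaughton's rule [13]. List $n_1$ copies of consumer 1, then $n_2$ copies of consumer 2, and so on. Assign the $s$-th entry to round $s$ modulo $T$. Each round receives $K$ distinct consumers. The last claim follows because each $r_i$ is nonincreasing. □

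**Remark 1.** It is asserted in [1, Section III-C] that selecting the $K$ largest current rewards remains optimal for $K>1$. This fails for general curves. Let $1\le j\le\min(K-1,M)$. Let $K$ consumers yield 1 for $(1-j/K)T$ selections and 0 afterwards. Let $j$ others always yield $1-\zeta$, and let the rest yield 0. As $\zeta\downarrow0$, greedy selection obtains the fraction $1-j(K-j)/K^2$ of $J_T^*$. A common curve does not restore optimality: for $K=2$, $N=T=3$, $f=(1,1,0)$ and $\mu=(1,1,1-\zeta)$, the fraction tends to $5/6$.

### B. Unknown Means

In the setting of [1], the horizon and the curves $f_i$, with values in $[0,1]$, are known. A selection of consumer $i$ reveals an independent sample in $[0,1]$ with mean $\mu_i$.

**Proposition 2.** *In this setting, for every $K$ and all nonincreasing curves, there is a policy such that with probability at least $1-\delta$,*

$$J_T^*-J_T=O\Big(\sqrt{NKT\log(NT/\delta)}+N\log N\Big).$$

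*Proof.* Let $F_i$ interpolate the partial sums of $f_i$ linearly. It is concave, nondecreasing and 1-Lipschitz. Put $\Phi(x)=\sum_i\mu_iF_i(x_i)$, $x_t=\sum_{s\le t}u_s$ and $\Lambda=\frac12\log(2NT/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta$ the usual upper confidence bounds satisfy

$$0\le\bar\mu_{i,t}-\mu_i\le\min\Big(1,\,2\sqrt{\Lambda/n_{i,t-1}}\Big)\quad\text{for all } i,t.$$

With $h=T-t+1$ rounds left, choose $u_t\in\mathcal U$ to maximize $\sum_i\bar\mu_{i,t}F_i(x_{i,t-1}+hu_i)$, and round it as in Section II.

Let $V_t=\max_{u\in\mathcal U}\Phi(x_t+(T-t)u)$. Then $V_0\ge J_T^*$, and $V_T\le J_T+NB$ by (2). Concavity gives

$$V_t\ge h^{-1}\Phi(x_{t-1}+hu_t)+(1-h^{-1})V_{t-1}.$$

Optimism, applied to the increments of the $F_i$ beyond $x_{t-1}$, gives

$$V_{t-1}-\Phi(x_{t-1}+hu_t)\le h\sum_i(\bar\mu_{i,t}-\mu_i)u_{i,t}.$$

Thus $V_{t-1}-V_t\le\sum_i(\bar\mu_{i,t}-\mu_i)u_{i,t}$. Since $n_{i,t-1}\ge x_{i,t}-B-1$, comparison with an integral bounds the total contribution of consumer $i$ by $B+1+4\sqrt{\Lambda x_{i,T}}$. Sum over $i$ and use $\sum_i x_{i,T}=KT$. □

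## IV. Scheduling with Unknown Fatigue

From now on the curves are unknown and $2\le K<N$.

### A. A Limit for Every Policy

**Theorem 1.** *Let $\varepsilon=\varepsilon_{N,K}$, let $m$ attain the maximum in* (1)*, and let $k=M+m$. All instances below are noise-free.*

*(i) Let $T$ be a multiple of $kK$. Every deterministic policy, even one that knows $T$, has an instance with $J_T^*=KT$ and $J_T\le(1-\varepsilon)KT$.*

*(ii) Every policy that runs indefinitely, randomized or not, has an instance with $J_T^*=T^{1-o(1)}$ on which $\liminf_T J_T/J_T^*\le1-\varepsilon$ almost surely.*

*(iii) Let $T$ be a multiple of $kK$. Every randomized policy, even one that knows $T$, has an instance with $J_T^*=KT$ and $\mathbb E J_T\le(1-\varepsilon/3)KT$.*

*Proof.* (i) Put $\ell=mT/k$ and $t_0=N\ell/K$. Both are integers, and $t_0\le T$. For a set $Q$ of $k$ consumers, let $r_i(n)=0$ if $i\in Q$ and $n>\ell$, and let $r_i(n)=1$ otherwise. There are $K-m$ consumers outside $Q$, so $J_T^*=k\ell+(K-m)T=KT$.

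Construct $Q$ while running the policy. A consumer joins $Q$ on her $\ell$-th selection if $Q$ is not yet full, with ties broken by label. After round $T$, fill $Q$ arbitrarily. Membership affects only selections after the $\ell$-th, so this run is the run on the final instance.

In the first $t_0$ rounds, the consumers outside $Q$ are selected at most $(K-m)\ell$ times in total. This is clear if none of them reaches $\ell$ selections. Otherwise all members of $Q$ have reached $\ell$ selections, which leaves at most $Kt_0-k\ell=(K-m)\ell$. Therefore

$$KT-J_T\ \ge\ \sum_{i\notin Q}(T-n_{i,T})\ \ge\ (K-m)(t_0-\ell)=\varepsilon KT. \tag{3}$$

(ii) Let $T_0=kK$. For $h\ge1$ let $T_h=T_{h-1}^2$ and $\ell_h=mT_h/k>T_{h-1}$. Draw independent uniform $k$-sets $Q_h$. Put $r_i(n)=1$ for $n\le T_0$, and for $T_{h-1}<n\le T_h$ put

$$r_i(n)=\begin{cases}1/(h+1)! & \text{if } i\in Q_h \text{ and } n>\ell_h,\\ 1/h! & \text{otherwise.}\end{cases}$$

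These curves are nonincreasing. They satisfy $J_T^*=T^{1-o(1)}$ and $J_{T_h}^*\ge KT_h/h!$.

Fix the random seed of the policy and $Q_1,\dots,Q_{h-1}$. By the construction in (i), some value of $Q_h$ makes at least $\varepsilon KT_h$ selections in the first $T_h$ rounds yield $1/(h+1)!$. For this value,

$$\frac{J_{T_h}}{J^*_{T_h}}\le1-\varepsilon+\frac1{h+1}+\frac{NT_{h-1}\,h!}{KT_h}.$$

So this inequality has conditional probability at least $\binom Nk^{-1}$. By the conditional Borel–Cantelli lemma, it holds for infinitely many $h$ almost surely. By Fubini's theorem, the same is true for some fixed sequence $(Q_h)$.

(iii) Draw $Q$ uniformly in the instance of (i). By the first inequality in (3), it suffices to count idle rounds outside $Q$. The selections in the first $\ell$ rounds are independent of $Q$. These rounds contribute $\frac{K-m}{N}M\ell=\frac KN\varepsilon KT$ in expectation.

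For a second bound, order the consumers by the time of their $\ell$-th selection, with ties broken by label. Continue in round-robin fashion after round $T$ if necessary. The identity of the $s$-th consumer is determined by the seed and the memberships of her predecessors. So she lies outside $Q$ with probability $(K-m)/N$. She is selected at most $\ell$ times in the first $s\ell/K\le T$ rounds. The expected loss is therefore at least

$$\frac{K-m}{N}\sum_{s=K+1}^N\frac{(s-K)\ell}{K}=\frac{M+1}{2N}\,\varepsilon KT.$$

Finally, $\max\big(K/N,\,M/(2N)\big)\ge1/3$. □

### B. Harmonic Resting

Suppose that $g_i>0$ is the current response of consumer $i$, or an upper estimate of it. *Harmonic resting* is the allocation

$$u_i=(1-v/g_i)^+,\qquad\text{where } v>0 \text{ is chosen so that } \sum_iu_i=K. \tag{4}$$

Consumer $i$ rests at rate $\min(1,v/g_i)$. We will show that this rule loses at most the fraction

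$$\bar\varepsilon=\Big(\frac q{1+q}\Big)^2,\qquad q=\sqrt{M/N}.$$

With $k=M+m$, the expression maximized in (1) equals $(\sqrt N-\sqrt M)^2-(k-\sqrt{MN})^2/k$. Taking the integer $k\in[M,N]$ nearest to $\sqrt{MN}$ gives

$$0\le\bar\varepsilon-\varepsilon_{N,K}\le\frac1{4K^2}. \tag{5}$$

To close this gap, we sometimes let the most responsive consumers rest less than (4) prescribes. We treat both rules together. Fix $\varepsilon\in\{\varepsilon_{N,K},\bar\varepsilon\}$ and define

$$\gamma=\sqrt\varepsilon,\quad p=1-\gamma,\quad c=1-\varepsilon,\quad X=\gamma K,\quad \tau=X/M,\quad\sigma=1+\tau,$$

$$\eta=K-2X-\tau X,\quad \kappa=\eta/X,\quad L=X(\gamma+\tau)/c,\quad R=\max(1,\gamma+\tau).$$

Direct substitution gives

$$cL=\varepsilon\Big(K+\frac{K^2}M\Big)=(\gamma^2+2\gamma\tau)K-\tau^2M,\qquad cK-cL=\eta+2pX. \tag{6}$$

For $\varepsilon=\bar\varepsilon$ we have $X=Nq(1-q)$ and $\eta=0$. For $\varepsilon=\varepsilon_{N,K}$ we need the following bounds.

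**Lemma 1.** *Let $\varepsilon=\varepsilon_{N,K}$. Then $\eta\ge0$, and $(m-X)^2\ge\eta m$ for every integer $m\ge0$. Moreover,*

$$\kappa\le\tfrac18,\qquad\kappa\sigma\le\tfrac3{10},\qquad\kappa(\sigma+R)\le p^2 .$$

*Proof.* We have

$$(m-X)^2-\eta m=\frac{M+m}{M}\Big(X^2-\frac{Mm(K-m)}{M+m}\Big).$$

By (1), this is nonnegative at all integers $m\ge0$ and zero at the maximizer. Hence $\eta=\min_{m\ge1}(m-X)^2/m\ge0$. Taking $m=1$ also gives $X^2\ge M(K-1)/(M+1)\ge1/2$.

Let $\eta_0=3-2\sqrt2$. If $X\le\sqrt2$, then $\kappa\le X+1/X-2\le\eta_0/\sqrt2$. If $X>\sqrt2$, the integers $m=\lfloor X\rfloor$ and $m+1$ give $\sqrt\eta\,(\sqrt m+\sqrt{m+1})\le1$, so $\eta\le\eta_0$. Thus

$$\eta\le\eta_0\min(1,X/\sqrt2). \tag{7}$$

This gives $\kappa<0.122$ and $\kappa\sigma=\kappa+\eta/M<0.3$.

For the last bound, note that $1/\gamma=1+\sigma+\kappa$, so $p\ge\sigma/(1+\sigma)$. If $R=1$, then $\sigma\in[1,2]$. On this interval $(1+\sigma)^3/\sigma^2\le8$, so the bound follows from $\kappa\le1/8$.

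If $R=\gamma+\tau$, then $\sigma+R=2\sigma-p\le\sigma(1+2\sigma)/(1+\sigma)$. It suffices to show that $\kappa\varphi(\sigma)\le1$, where $\varphi(\sigma)=2\sigma+3+1/\sigma$. Now $\sigma\le1+X$, the function $\varphi$ increases on $[1,\infty)$, and $\varphi(1+X)/X$ decreases in $X$. By (7),

$$\kappa\varphi(\sigma)\le\frac{\eta_0}{\sqrt2}\,\varphi(1+\sqrt2)=1. \qquad\square$$

In particular, (6) shows that $0<L<K$ for both values of $\varepsilon$.

---

**Algorithm 1** Corrected Harmonic Resting

Input: $g\in(0,\infty)^N$, labeled so that $g_1\ge\dots\ge g_N$.

1) Compute $v$ from (4).

2) Find $\bar\lambda>0$ with $\sum_{i\le K}(1-\bar\lambda/g_i)^+=L$. Let $S=\{i\le K:g_i>\bar\lambda\}$ and $j=|S|$. Let $w$ be the harmonic mean of $(g_i)_{i\in S}$.

3) For $v_1\in[0,v]$, put $y=K-j+jv_1/w$ and $z=N-j-y$. Let $v_2$ be the smallest positive solution of $\sum_{i\notin S}(1-v_2/g_i)^+=y$. Put $\theta=v_2-v_1$ and

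$$\Psi(v_1)=\frac wj\big[(y-\tau z)^2-\eta y\big]+\theta\big[(1+2\tau)y-\tau^2z\big].$$

4) Take the largest $v_1\in[0,v]$ with $\Psi(v_1)\ge0$. Output $u_i=1-v_1/g_i$ for $i\in S$, and $u_i=(1-v_2/g_i)^+$ for $i\notin S$.

---

More than $K$ of the terms in (4) are positive, so $v<g_{K+1}$. Hence every $v_1\in[0,v]$ defines a point of $\mathcal U$. The numbers $y\ge0$ and $z\in(0,M]$ are the total selection rate and the total rest rate outside $S$. The level $v_2\ge v$ is continuous and piecewise linear in $v_1$, and it equals $v$ at $v_1=v$. Thus $\Psi$ is piecewise quadratic, and the algorithm takes $O(N\log N)$ operations.

For $\varepsilon=\bar\varepsilon$ we have $\eta=0$, so $\Psi(v)\ge0$ and the output is exactly (4).

### C. A One-Round Inequality

The next proposition is the core of the paper. The vector $\rho$ stands for the responses that will remain at the horizon, and $\lambda$ for the price of a selection in hindsight. The left side of (8) charges the aggregator for resting consumers who end above this price, and for selecting consumers who are already below it. A single allocation controls this charge for all possible futures.

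**Proposition 3.** *Algorithm 1 is well defined. Let $u$ be its output and $b_i=1-u_i$. Let $0\le\rho\le g$ have at most $K$ nonzero coordinates, and let $\lambda>0$ satisfy $\sum_{i:\rho_i>\lambda}(1-\lambda/\rho_i)=L$. Then*

$$c\sum_ib_i(\rho_i-\lambda)^++c\sum_iu_i(\lambda-g_i)^+\ \le\ \varepsilon\sum_iu_ig_i. \tag{8}$$

*Proof.* Steps 1 and 2 apply to the allocation defined by any $v_1\in[0,v]$.

*Step 1: Elimination of $\rho$.* Define

$$W(\lambda)=\sum_{i\notin S}(1-\lambda/g_i)^+,\qquad D(\lambda)=\sum_iu_i(\lambda-g_i)^+,\qquad E=\varepsilon\sum_iu_ig_i-cLv_1.$$

The assumptions on $\rho$ imply $\lambda\le\bar\lambda$. For $\rho_i>\lambda$, write $b_i(\rho_i-\lambda)=b_i\rho_i(1-\lambda/\rho_i)$. The factor $b_i\rho_i$ is at most $v_1$ on $S$ and at most $v_2$ elsewhere. So the first sum in (8) is at most $v_1L+\theta\min(L,W(\lambda))$. It suffices to prove

$$c\,\theta\min(L,W(\lambda))+cD(\lambda)\le E\qquad\text{for }0<\lambda\le\bar\lambda. \tag{9}$$

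*Step 2: A bound at $\bar\lambda$.* The total selection and rest rates on $S$ are $U=K-y$ and $\alpha=M-z$. We have

$$j=U+\alpha,\qquad v_1=\frac{w\alpha}j,\qquad\bar\lambda=w\Big(1-\frac Lj\Big).$$

Since the arithmetic mean is at least the harmonic mean, $\sum_{i\in S}u_ig_i\ge j(w-v_1)=wU$.

For $i\notin S$ and any real $\omega$,

$$\omega^2u_ig_i\ge v_2\big[(\omega^2+2\omega\tau)u_i-\tau^2b_i\big]. \tag{10}$$

This is trivial if $u_i=0$. Otherwise $g_i=v_2/b_i$, and the difference of the two sides is $v_2(\omega u_i-\tau b_i)^2/b_i$.

Put $\Delta=c\bar\lambda-v_2(c+2p\tau)$. For $i\notin S$ put

$$Y_i=u_i\min(\varepsilon g_i,\ g_i-c\bar\lambda),\qquad Z_i=v_2\big[(\gamma^2+2\gamma\tau)u_i-\tau^2b_i\big].$$

Applying (10) with $\omega=\gamma$ and with $\omega=1$ gives $Y_i\ge Z_i-\Delta^+u_i$. The members of $S$ do not contribute to $D(\bar\lambda)$. Therefore

$$E-cD(\bar\lambda)\ge P+\sum_{i\notin S}(Y_i-Z_i),\qquad\text{where } P=\varepsilon wU-cLv_1+\sum_{i\notin S}Z_i. \tag{11}$$

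We claim that

$$P=\frac wj(\tau z-\gamma y)^2+\theta\big[(\gamma^2+2\gamma\tau)y-\tau^2z\big],\qquad P-\Delta y=\Psi. \tag{12}$$

To see this, substitute $v_2=v_1+\theta$ and use (6). The terms of $P$ without $\theta$ equal

$$\frac wj\big[\gamma^2U(U+\alpha)-(\gamma^2+2\gamma\tau)\alpha U+\tau^2\alpha^2\big]=\frac wj(\gamma U-\tau\alpha)^2,$$

and $\gamma U-\tau\alpha=\tau z-\gamma y$. This proves the first identity. Similarly, (6) gives

$$\Delta=\frac wj(\eta-cy+2p\tau z)-\theta(c+2p\tau),$$

from which the second follows by expansion.

*Step 3: The case $\Psi(v)\ge0$.* Here $v_1=v$ and $\theta=0$. By (11) and (12),

$$E-cD(\bar\lambda)\ge P-\Delta^+y=\min(P,\Psi)\ge0.$$

Since $D$ is nondecreasing, (9) follows. This completes the proof for $\varepsilon=\bar\varepsilon$. From now on assume $\Psi(v)<0$, so that $\eta>0$ and Lemma 1 applies.

*Step 4: Existence of the correction.* Let $F(v_1)=(y-\tau z)^2-\eta y$. We have $F(v)<0$. At $v_1=0$ we have $\tau z=X$, and $y=K-j$ is a nonnegative integer, so $F(0)\ge0$ by Lemma 1. Let $v_0$ be the largest zero of $F$ in $[0,v)$.

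On $[v_0,v]$ we have $F\le0$, which forces $y>0$. Put $\xi=1-\tau z/y<1$. From $y+z=N-j\ge M$ we get $y(\sigma-\xi)\ge X$. Hence

$$\xi^2\le\eta/y\le\kappa(\sigma-\xi). \tag{13}$$

By Lemma 1, $\xi^2\le3/10+|\xi|/8$, so $|\xi|<1$. The coefficient of $\theta$ in $\Psi$ equals $y(\sigma+\tau\xi)$ and is therefore positive. It follows that $\Psi(v_0)\ge0$.

So Algorithm 1 returns some $v_1\in[v_0,v)$, at which $\Psi=0$ and $\theta>0$. Fix this $v_1$ for the rest of the proof.

*Step 5: Size of the correction.* We show that

$$\theta R(1+\xi^-)\le\frac wj\,y\,(p-\xi)^2. \tag{14}$$

The equation $\Psi=0$ reads $\theta(\sigma+\tau\xi)=(w/j)\,y\,(\eta/y-\xi^2)$. So (14) is equivalent to

$$R(1+\xi^-)(\eta/y-\xi^2)\le(\sigma+\tau\xi)(p-\xi)^2 .$$

If $\xi\ge0$, then (13), Lemma 1 and the Cauchy–Schwarz inequality give

$$R\eta/y\le R\kappa\sigma\le\frac{\sigma Rp^2}{\sigma+R}\le\sigma(p-\xi)^2+R\xi^2,$$

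which suffices.

Now let $\xi=-s<0$. Since $R\le\sigma$, Lemma 1 gives $(p+s)^2\ge p^2(1+s)^2\ge2\kappa R(1+s)^2$. Using $2\kappa\tau\le1$ and (13),

$$(\sigma-\tau s)(p+s)^2\ge R(1+s)\big[2\kappa(\sigma+s)-2\kappa\tau s^2\big]\ge R(1+s)(\eta/y-s^2).$$

This proves (14).

*Step 6: The endpoint $\lambda=\bar\lambda$.* By (12) and $\Psi=0$ we have $\Delta=P/y$. Since $\tau z-\gamma y=y(p-\xi)$,

$$\Delta-p^2\theta=\frac wj\,y(p-\xi)^2-\theta\big[(1-2\gamma)\sigma-\tau\xi\big].$$

Here $-\tau\xi\le R\xi^-$. Also $(1-2\gamma)\sigma=(\tau+\kappa)\gamma\sigma\le\tau+\gamma\le R$, because $\gamma\sigma\le1$ and $\kappa\sigma\le1$. So (14) gives $\Delta\ge p^2\theta>0$. In particular $\bar\lambda>v_2$.

Consider $i\notin S$ with $g_i>\bar\lambda$. Then $g_i=v_2/b_i$ and $Y_i=\varepsilon u_ig_i$. Using $c\bar\lambda=\Delta+v_2(c+2p\tau)$ and $c/p^2=1+2\gamma/p$, we obtain the identity

$$Y_i-Z_i+\Delta u_i-\frac{c\Delta}{p^2}\Big(1-\frac{\bar\lambda}{g_i}\Big)=\frac{v_2}{b_i}\Big[\gamma-b_i\Big(\gamma+\tau+\frac{\Delta}{pv_2}\Big)\Big]^2\ge0.$$

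For the other $i\notin S$, use $Y_i\ge Z_i-\Delta u_i$. Then (11) yields

$$E-cD(\bar\lambda)\ge P-\Delta y+\frac{c\Delta}{p^2}W(\bar\lambda)\ge c\,\theta W(\bar\lambda). \tag{15}$$

*Step 7: Smaller values of $\lambda$.* By the Cauchy–Schwarz inequality,

$$\sum_{i\notin S}u_ig_i=v_2\sum_{i\notin S}\Big(u_i+\frac{u_i^2}{b_i}\Big)\ge v_1\Big(y+\frac{y^2}z\Big).$$

Together with (6), this gives

$$E\ge\frac{\varepsilon w}j\Big[U^2+\frac{\alpha y^2}z-\frac{\alpha(U+y)^2}{\alpha+z}\Big]=\frac{\varepsilon w}{j}\,\frac{(Uz-\alpha y)^2}{zM}.$$

We have $\gamma(Uz-\alpha y)=My(p-\xi)$. So (14) gives $E\ge(My/z)\,\theta R(1+\xi^-)$. Now $My/z\ge y$, and also $My/z=X/(1-\xi)\ge X/(1+\xi^-)$. Since $R\ge1$ and $XR\ge cL$,

$$E\ge c\,\theta\max(y,L).$$

For $\lambda\le v_2$ we have $D(\lambda)=0$, so (9) holds there. Finally, $W(v_2)=y$. The convex function $c\theta W+cD$ is therefore at most $E$ at $v_2$, and by (15) also at $\bar\lambda$. So it is at most $E$ on all of $[v_2,\bar\lambda]$, which proves (9). □

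## V. Learning Algorithm

We apply Algorithm 1 to upper confidence bounds on the current responses. Let $\hat r_i(n,h)$ be the average of the last $h$ among the first $n$ observations of consumer $i$. Fix $\delta\in(0,1)$ and let $\Lambda_n=\frac12\log(4Nn^3/\delta)$. Define $G_i(1)=1$ and

$$G_i(n+1)=\min\Big\{G_i(n),\ \min_{1\le h\le n}\Big(\hat r_i(n,h)+\sqrt{\Lambda_n/h}\Big)\Big\}. \tag{16}$$

These indices lie in $(0,1]$ and are nonincreasing in $n$.

---

**Algorithm 2** Harmonic Learning Algorithm

For $t=1,2,\dots$:

1) Set $g_{i,t}=G_i(n_{i,t-1}+1)$ for all $i$.

2) Compute $u_t$ from $g_t$ by Algorithm 1.

3) Round $u_t$ to $a_t$ as in Section II. Signal the selected consumers and record their responses.

---

**Theorem 2.** *Let $\varepsilon\in\{\varepsilon_{N,K},\bar\varepsilon\}$. On every instance, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$ simultaneously,*

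$$J_T\ge(1-\varepsilon)J_T^*-3N^{1/3}(KT)^{2/3}\Lambda_T^{1/3}-N(3B+1). \tag{17}$$

*Proof.* Let $\mathcal E$ be the event that every $\hat r_i(n,h)$ is within $\sqrt{\Lambda_n/h}$ of its mean. By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal E^c)\le\sum_n\delta/(2n^2)<\delta$. We work on $\mathcal E$ and fix $T$. Let

$$\bar J=\sum_{t\le T}\sum_ia_{i,t}g_{i,t}.$$

We first compare $\bar J$ with $J_T$. Set $r_i(n)=1$ for $n\le0$. For $1\le n\le T$ and every integer $h\ge1$, monotonicity gives

$$r_i(n)\le G_i(n)\le r_i(n-h)+2\sqrt{\Lambda_T/h}.$$

For each consumer, the differences $r_i(n-h)-r_i(n)$ sum to at most $h$. Hence $\bar J-J_T\le Nh+2KT\sqrt{\Lambda_T/h}$. Taking $h=\lceil(KT/N)^{2/3}\Lambda_T^{1/3}\rceil$ gives

$$\bar J-J_T\le N+3N^{1/3}(KT)^{2/3}\Lambda_T^{1/3}. \tag{18}$$

Next we compare $\bar J$ with $J_T^*$. Each selection made by the algorithm is worth at most its index. Each further selection of consumer $i$ is worth at most $g_{i,T}$. Both schedules make $KT$ selections, so we may subtract a price $\lambda$ from every one of them. For all $\lambda\ge0$ this gives

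$$J_T^*-\bar J\le\sum_i(T-n_{i,T})(g_{i,T}-\lambda)^++\sum_{t\le T}\sum_ia_{i,t}(\lambda-g_{i,t})^+. \tag{19}$$

Let $I$ be a set of $K$ consumers with the largest values of $g_{i,T}$. Let $\rho_i=g_{i,T}$ on $I$ and $\rho_i=0$ elsewhere. Define

$$H(\lambda)=\sum_{t\le T}\sum_i\big[(1-a_{i,t})(\rho_i-\lambda)^++a_{i,t}(\lambda-g_{i,t})^+\big].$$

For $\lambda\ge\lambda_0:=\min_{i\in I}\rho_i$, this equals the right side of (19). For $\lambda<\lambda_0$, the slope of $H$ is at most

$$-\sum_{i\in I}(T-n_{i,T})+\sum_{i\notin I}n_{i,T}=0.$$

Hence $J_T^*-\bar J\le H(\lambda)$ for every $\lambda\ge0$.

Since $0<L<K$, we can choose $\lambda\in(0,1)$ with $\sum_{i\in I}(1-\lambda/\rho_i)^+=L$. Put

$$\psi_{i,t}=c(\lambda-g_{i,t})^+-\varepsilon g_{i,t}-c(\rho_i-\lambda)^+.$$

Then

$$cJ_T^*-\bar J\le cH(\lambda)-\varepsilon\bar J=\sum_{t\le T}\sum_i\big[c(\rho_i-\lambda)^++a_{i,t}\psi_{i,t}\big].$$

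We have $\rho\le g_t$ for all $t\le T$. So Proposition 3 applies in every round with the same pair $(\rho,\lambda)$. It says that the inner sum is nonpositive when $a_t$ is replaced by $u_t$. Summation by parts now gives

$$cJ_T^*-\bar J\le\sum_i\sum_{t\le T}(a_{i,t}-u_{i,t})\psi_{i,t}=\sum_i\Big[-d_{i,T}\psi_{i,T}+\sum_{t<T}d_{i,t}(\psi_{i,t+1}-\psi_{i,t})\Big].$$

Each sequence $\psi_{i,t}$ lies in $[-1,1]$, is nondecreasing in $t$, and increases by at most 1 in total. By (2), the right side is at most $3NB$. Combining this with (18) proves (17). □

**Corollary 1.** *Let $2\le K<N$, and consider the instances with $J_T^*/(T^{2/3}\log T)\to\infty$. For every $\delta\in(0,1)$, the largest long-run efficiency that a policy can guarantee with probability at least $1-\delta$ on each of these instances is exactly $1-\varepsilon_{N,K}$.*

*Proof.* Combine Theorem 2 with Theorem 1(ii). □

**Remark 2.** Without noise, replace (16) by $G_i(n+1)=\max(r_i(n),2^{-n})$. Then $\bar J-J_T\le2N$, and the same proof gives

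$$J_T\ge(1-\varepsilon_{N,K})J_T^*-O(N\log N)$$

for all $T$. By Theorem 1(i), the optimal deterministic competitive ratio, allowing an additive constant independent of $T$, is therefore $1-\varepsilon_{N,K}$. Knowing the horizon does not improve it.

## VI. Numerical Comparison

Table I evaluates the formulas above. The greedy column is the upper bound from Remark 1. The last row uses the population sizes simulated in [1].

TABLE I. Worst-case fraction of the optimal savings

| $N$ | $K$ | Greedy (at most) | Rule (4) (at least) | Optimal, $1-\varepsilon_{N,K}$ |
|---|---|---|---|---|
| 3 | 2 | 0.7500 | 0.8660 | 0.8750 |
| 4 | 2 | 0.7500 | 0.8284 | 0.8333 |
| 10 | 5 | 0.7600 | 0.8284 | 0.8286 |
| 150 | 100 | 0.7500 | 0.8660 | 0.8660 |
| 1000 | 50 | 0.7500 | 0.7564 | 0.7564 |

The gain over greedy selection is substantial when a sizable share of the population is signaled in each event. By (5), the correction in Algorithm 1 is negligible in a large program, where rule (4) can be used as it stands.

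## VII. Conclusion

When one consumer is signaled at a time, unknown fatigue costs a vanishing fraction of the savings. When several are signaled at a time, it costs exactly the fraction $\varepsilon_{N,K}$ in the worst case. Corrected harmonic resting attains this limit from noisy observations.

Two questions remain open. For randomized policies judged only by expected savings at a single horizon, our results place the optimal worst-case relative loss between $\varepsilon_{N,K}/3$ and $\varepsilon_{N,K}$, but do not determine it. We also do not know whether the $T^{2/3}$ term in (17) can be reduced to $\sqrt T$ at the optimal constant.

## References

[1] D. Kalathil and R. Rajagopal, "Online learning for demand response," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2015.

[2] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," in *Proc. IJCAI*, 2016.

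[3] N. Levine, K. Crammer, and S. Mannor, "Rotting bandits," in *Advances in Neural Information Processing Systems*, 2017.

[4] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko, "Rotting bandits are not harder than stochastic ones," in *Proc. AISTATS*, 2019, arXiv:1811.11043.

[5] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *Proc. AISTATS*, 2020.

[6] G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli, "Bridging rested and restless bandits with graph-triggering: Rising and rotting," *Journal of Machine Learning Research*, vol. 27, 2026.

[7] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Transactions on Information Theory*, vol. 58, no. 8, pp. 5588–5611, 2012.

[8] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Offline planning and online learning under recovering rewards," arXiv:2106.14813, 2021.

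[9] Y. Li, Q. Hu, and N. Li, "A reliability-aware multi-armed bandit approach to learn and select users in demand response," arXiv:2003.09505, 2020.

[10] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theoretical Computer Science*, vol. 130, no. 1, pp. 17–47, 1994.

[11] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM Journal of Research and Development*, vol. 38, no. 6, pp. 683–707, 1994.

[12] W. Kuszmaul, "Achieving optimal backlog in the vanilla multi-processor cup game," in *Proc. SODA*, 2020, arXiv:1910.13533.

[13] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, pp. 1–12, 1959.
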